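\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ou}{\bar u}
\newcommand{\ow}{\bar w}
\newcommand{\be}{\bar e}
\newcommand{\hu}{\widehat u}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Pointbased Characterization of Full Stability for Variational Nash Equilibria of Elliptic Control Problems with Arbitrary Convex Control Sets}
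\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We study games whose players control a common semilinear elliptic equation. Qui and Wachsmuth characterized full stability of the variational Nash equilibria under box constraints. For other convex control sets, their necessary and sufficient pointbased conditions differ. We prove a pointbased condition that is both necessary and sufficient for all bounded closed convex control sets, which may move with the parameter. It contains a curvature term built from weak limits of derivatives of the metric projections. The same term characterizes a weaker stability property that does not require monotonicity, and either property makes the equilibrium a local Nash equilibrium. We show that neither earlier condition is exact, even for a fixed compact polyhedric set. Finally, we compute the curvature term for arbitrary pointwise convex constraints and for rearrangement constraints.

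\section{Introduction}

When several agents steer one semilinear equation, their individual problems are nonconvex. It is then natural to look for a profile at which all first-order conditions hold, called a variational Nash equilibrium \cite{Roc18}. One wants to know when such a profile is locally unique, when it depends regularly on the data, and when it is a local equilibrium in the usual sense. Full stability addresses these questions. Levy, Poliquin and Rockafellar \cite{LPR} defined it for minimizers as an extension of tilt stability \cite{PR}. Mordukhovich and Nghia carried it to infinite dimensions \cite{MN14} and to variational systems \cite{MN16}.

Our starting point is the paper \cite{QW} of Qui and Wachsmuth, which builds on their single-player results \cite{QW19}. For box constraints, they prove that full stability is equivalent to the positivity of a quadratic form on an explicit subspace \cite[Theorem~4.12]{QW}, and that it yields a local Nash equilibrium \cite[Theorem~4.13]{QW}. For general convex sets they obtain two different conditions \cite[Theorem~4.6]{QW}. Positivity on the weak outer limit of the nearby critical cones is sufficient. Positivity on the strong outer limit is necessary, provided the sets are polyhedric. The abstract results in \cite[Section~6]{MN14} and \cite[Section~5]{MN16} have the same gap. The exact Hilbert space criteria in \cite[Section~4]{MN16} are not pointbased, since they require a uniform coderivative inequality throughout a neighborhood.

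In this paper we close the gap. To each player we attach a function $\sigma_k$ that depends only on that player's control sets, control weight, and reference control and normal vector. Our main result, Theorem~\ref{main}, shows that the exact second-order condition for full stability is
\[
 \sum_{k=1}^m\big(\sigma_k(v_k)+\mQ_k(v)\big)>0\quad\text{for all }v\ne0,
\]
where $\mQ_k$ collects the second-order terms that come from the state. No polyhedricity or other second-order regularity of the sets is assumed. Replacing the sum by a maximum characterizes a playerwise form of full stability. This gives local uniqueness and Lipschitz dependence under a weaker condition than that of \cite{QW}, even for boxes. We also show that the gap is real. In Example~\ref{gap} the control set is fixed and polyhedric, and full stability holds exactly when a coefficient $c$ is less than $2$. The earlier sufficient condition requires $c<1$, while the earlier necessary condition holds for all $c<16$.

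In finite dimensions, exact pointbased criteria are well developed. They use limiting coderivatives \cite{PR,MN16}, limits of linear graphical derivatives \cite{GO}, or quadratic bundles \cite{Roc23}; see \cite{BR} for recent work and \cite{DDZ,TZ} for finite-dimensional games. The criteria in \cite{GO,Roc23} are the closest to ours, and the use of resolvents and their almost everywhere derivatives comes from this literature. In infinite dimensions one must take weak operator limits. Such limits were used as generalized derivatives in \cite{CCMW,RaWa}, and their link with $\Gamma$-convergence of quadratic forms is classical \cite[Chapter~13]{DM}. Our key step, Theorem~\ref{secant}, shows that these limits control all weak limits of difference quotients without any convexification. The playerwise property is a local version of the uniform P-property \cite[Section~3.5]{FP}.

Section~2 describes the game and collects the known facts we use. Section~3 introduces the curvature function and proves the estimate for difference quotients. Section~4 contains the stability theorems, first for general sets, then for polyhedric sets, and then for classes with explicit formulas. Section~5 gives some closing comments.

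\section{Preliminaries}

\subsection{Variational Nash equilibria}

Player $k\in\{1,\dots,m\}$ chooses a control $u_k\in H_k=L^2(\Omega;\R^{\nu_k})$. The model of \cite{QW} is the case $\nu_k=1$. We put $H=H_1\times\dots\times H_m$ and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and the associated Hilbert norm on any of these spaces.

The basic parameter is $e=(e_Y,e_1,\dots,e_m)\in E=E_Y\times E_1\times\dots\times E_m$, with $e_k=(e_{k,J},e_{k,\bullet})\in E_k=E_{k,J}\times E_{k,\bullet}$. Here $E_Y,E_{k,J}\subset L^2(\Omega)$, the $E_{k,\bullet}$ are metric spaces, and $d$ denotes the sum metric on $E$. Given $e$ and a tilt parameter $u^*\in H$, player $k$ solves
\begin{equation}\label{player}
 \text{minimize}\quad J_k(u,e)-(u_k^*,u_k)\quad\text{over }u_k\in U^k(e_k),
\end{equation}
where
\[
 J_k(u,e)=\int_\Omega\Big(L_k(x,y)+e_{k,J}\,y+\frac12\zeta_k|u_k|^2\Big)dx
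\]
and $y$ is the weak solution of
\begin{equation}\label{state}
 \mA y+f(x,y)=\sum_{i=1}^mB_i\cdot u_i+e_Y\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.
\end{equation}
We assume $B_k\in L^\infty(\Omega;\R^{\nu_k})$, $\zeta_k\in L^\infty(\Omega)$ and $\zeta_k\ge\zeta_0>0$. We write $\zeta u=(\zeta_ku_k)_k$, $U(e)=\prod_kU^k(e_k)$ and $F(u,e)=(\nabla_{u_k}J_k(u,e))_k$.

\begin{Definition}
A \emph{variational Nash equilibrium} for $(u^*,e)$ is a solution $u\in U(e)$ of
\begin{equation}\label{PVI}
 u^*\in F(u,e)+N(u;U(e)),
\end{equation}
where $N$ is the normal cone of convex analysis. The set of solutions is denoted by $\mS(u^*,e)$. A profile $u\in U(e)$ is a \emph{local Nash equilibrium} if each $u_k$ is a local minimizer in \eqref{player} when the other controls $u_{-k}$ are held fixed.
\end{Definition}

\subsection{Assumptions and auxiliary results}

The following assumptions are those of \cite{QW}. They are in force throughout, with a fixed reference parameter $\be\in E$.

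\medskip
\textbf{(A1)} The Carath\'eodory function $f$ is $C^2$ in $y$, with $f(\cdot,0)\in L^2(\Omega)$ and $\partial_yf\ge0$. On each set $\Omega\times[-r,r]$, the functions $\partial_yf$ and $\partial_y^2f$ are bounded, and $\partial_y^2f$ is Lipschitz in $y$ uniformly in $x$.

\textbf{(A2)} The Carath\'eodory functions $L_k$ are $C^2$ in $y$, with $L_k(\cdot,0)\in L^1(\Omega)$. On each set $\Omega\times[-r,r]$, the function $|\partial_yL_k|$ has a majorant in $L^2(\Omega)$, and $\partial_y^2L_k$ is bounded and Lipschitz in $y$ uniformly in $x$.

\textbf{(A3)} The set $\Omega$ is a bounded Lipschitz domain of dimension at most three, and $\mA y=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$.

\textbf{(A4)} For $e$ near $\be$, the sets $U^k(e_k)\subset H_k$ are nonempty, bounded, closed and convex.

\medskip
Let $G:L^2(\Omega)\to H_0^1(\Omega)\cap C(\bar\Omega)$ map the right-hand side of \eqref{state} to the solution. This map is $C^2$ and sends weakly convergent sequences to strongly convergent ones. Its derivative at a point with state $y$ is the Dirichlet solution operator $R_y=(\mA+\partial_yf(\cdot,y))^{-1}$; see \cite[Theorems~2.1 and~2.4]{CRT}. Hence
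\[
 F(u,e)=\zeta u+\Phi(u,e),\qquad \Phi_k(u,e)=\varphi_kB_k,\qquad
 \varphi_k=R_y^*\big(\partial_yL_k(\cdot,y)+e_{k,J}\big).
\]
We fix $\ou\in\mS(\ou^*,\be)$, with state $\bar y$ and adjoint states $\bar\varphi_k$, and put $\hu^*=\ou^*-F(\ou,\be)$.

\begin{Lemma}\label{Phi}
The map $\Phi$ is locally Lipschitz, the Fr\'echet derivative $\Phi_u'$ is continuous in $(u,e)$, and $\Phi(\cdot,e)$ sends weakly convergent sequences to strongly convergent ones. The operator $K=\Phi_u'(\ou,\be)$ is compact, and
\begin{equation}\label{Qk}
 \mQ_k(v):=((Kv)_k,v_k)=\int_\Omega\big(\partial_y^2L_k(x,\bar y)-\bar\varphi_k\,\partial_y^2f(x,\bar y)\big)z_v\,z_{k,v}\,dx,
\end{equation}
where $z_{k,v}=R_{\bar y}(B_k\cdot v_k)$ and $z_v=\sum_kz_{k,v}$.
\end{Lemma}
\begin{proof}
The maps $y\mapsto\partial_yf(\cdot,y)\in L^\infty(\Omega)$ and $y\mapsto\partial_yL_k(\cdot,y)\in L^2(\Omega)$ are $C^1$ on $C(\bar\Omega)$. Inversion of isomorphisms from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$ is smooth. So $\varphi_k$ is a $C^1$ function of $(y,e_{k,J})$, and composition with $G$ gives the first three assertions. Differentiating the adjoint equation yields
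\[
 (Kv)_k=B_kR_{\bar y}^*\big[(\partial_y^2L_k(\cdot,\bar y)-\bar\varphi_k\partial_y^2f(\cdot,\bar y))z_v\big].
\]
This proves \eqref{Qk}. The operator $K$ is compact because $R_{\bar y}$ is compact on $L^2(\Omega)$.
\end{proof}

\subsection{Material from variational analysis}

Let $X$ be a separable real Hilbert space with inner product $\ip\cdot\cdot$, and let $P$ be the metric projection onto a nonempty closed convex set $U\subset X$. Both $P$ and $I-P$ are nonexpansive, and
\begin{equation}\label{firm}
 \|Pw'-Pw\|_X^2\le\ip{Pw'-Pw}{w'-w},\qquad P\big(Pw+t(w-Pw)\big)=Pw\quad(t\ge0).
\end{equation}
With $u=Pw$ and $\lambda=w-u$, the \emph{critical cone} at $w$ is $\mC(w)=T(u;U)\cap\{\lambda\}^\perp$, where $T(u;U)$ is the closure of $\R_+(U-u)$. The set $U$ is \emph{polyhedric} if $\R_+(U-u)\cap\{\lambda\}^\perp$ is dense in $\mC(w)$ for every $w\in X$.

Let $\mB$ be the set of self-adjoint operators $M$ on $X$ with $0\le M\le I$. They satisfy $\|Mh\|_X^2\le\ip{Mh}h$. The set $\mB$ is compact and metrizable in the weak operator topology, and we denote convergence in that topology by $M_n\wto M$.

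Differentiability of $P$ always means G\^ateaux differentiability with a bounded linear derivative $P'(w)$. Every such derivative lies in $\mB$. Indeed, $P$ is the gradient of $\frac12\|\cdot\|_X^2-\frac12\operatorname{dist}(\cdot,U)^2$. Restricting this function to planes through $w$, where G\^ateaux and Fr\'echet differentiability of Lipschitz maps agree, gives symmetry. The bounds follow from \eqref{firm}. Moreover, the range of $P'(w)$ lies in $\mC(w)$, because both $P'(w)h$ and $-P'(w)h$ are tangent to $U$.

\begin{Theorem}[see \cite{Aro,Phe}]\label{Rad}
A Lipschitz map $X\to X$ is G\^ateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure on $X$.
\end{Theorem}

Nondegenerate Gaussian measures charge every ball, and their translates are again such measures. So by Fubini's theorem, for each $h\in X$ there is a dense set of points $x$ such that $P'(x+th)$ exists for almost every $t$. At these points
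\begin{equation}\label{mean}
 P(x+h)-Px=\int_0^1P'(x+th)h\,dt.
\end{equation}

\begin{Theorem}[see \cite{Har,Mig}]\label{Haraux}
If $U$ is polyhedric, then for all $w,h\in X$ the quotient $(P(w+th)-Pw)/t$ converges strongly, as $t\downarrow0$, to the projection of $h$ onto $\mC(w)$.
\end{Theorem}

\section{Limiting curvature of convex sets}

In this section, $U(e)$ is any family of nonempty closed convex subsets of $X$ indexed by a metric space, and $P_e$ is the projection onto $U(e)$. We fix a pair $(\ow,\be)$. For $M\in\mB$ put
\[
 q_M(v)=\sup_{h\in X}\big(2\ip vh-\ip{Mh}h\big)\in[\|v\|_X^2,\infty].
\]
By the Riesz theorem, $q_M(v)$ is finite exactly when $v=M^{1/2}\xi$ for some $\xi\in(\ker M)^\perp$, and then $q_M(v)=\|\xi\|_X^2$. In particular $q_M(Mh)=\ip{Mh}h$. The definition shows that $q_M$ decreases as $M$ increases, and that
\begin{equation}\label{lsc}
 M_n\wto M,\quad v_n\wto v\qquad\Longrightarrow\qquad q_M(v)\le\liminf_{n\to\infty}q_{M_n}(v_n).
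\end{equation}

\begin{Definition}\label{defsigma}
Let $\mM$ be the set of weak operator limits of derivatives $P_{e_n}'(w_n)$ along sequences $(w_n,e_n)\to(\ow,\be)$. The \emph{limiting curvature} at $(\ow,\be)$ is
\[
 \sigma(v)=\min_{M\in\mM}q_M(v),\qquad v\in X.
\]
\end{Definition}

The set $\mM$ is nonempty by Theorem~\ref{Rad} and the compactness of $\mB$. It is closed by a diagonal argument. Hence \eqref{lsc} shows that the minimum is attained and that $\sigma$ is weakly sequentially lower semicontinuous. Note that $\sigma(v)\ge\|v\|_X^2$, so equality corresponds to a flat direction.

\begin{Lemma}\label{recovery}
If $\sigma(v)<\infty$, there are $(w_n,e_n)\to(\ow,\be)$ and $h_n\in X$ such that $M_n=P_{e_n}'(w_n)$ exists, $M_nh_n\wto v$, and $\ip{M_nh_n}{h_n}\to\sigma(v)$.
\end{Lemma}
\begin{proof}
Take $M\in\mM$ and $\xi\in(\ker M)^\perp$ with $v=M^{1/2}\xi$ and $\sigma(v)=\|\xi\|_X^2$. Choose $h_n$ with $M^{1/2}h_n\to\xi$. Then $Mh_n\to v$ and $\ip{Mh_n}{h_n}\to\sigma(v)$. Let $(b_i)$ be dense in $X$. Choose $(w_n,e_n)$ within distance $1/n$ of $(\ow,\be)$ such that $M_n=P'_{e_n}(w_n)$ satisfies
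\[
 |\ip{(M_n-M)h_n}{b}|<1/n\quad\text{for }b\in\{h_n,b_1,\dots,b_n\}.
\]
Then $\ip{M_nh_n}{h_n}\to\sigma(v)$. Hence $M_nh_n$ is bounded, and it converges weakly to $v$.
\end{proof}

The next lemma passes from derivatives to differences. We cannot simply average in \eqref{mean}, because the inequality to be proved is not convex when the operator $A$ is indefinite. Shortening the normal vectors first restores convexity.

\begin{Lemma}\label{integrate}
Let $P$ be the projection onto a nonempty closed convex set, let $A$ be a bounded self-adjoint operator, and put $\gamma=(1+\|A\|)^{-1}$. Suppose that
\[
 \ip{Mh}h\ge\ip{AMh}{Mh}
\]
for all $h\in X$ and all derivatives $M=P'(w)$ with $\|w-\ow\|_X<r$. If $w$ and $w'$ lie in the open ball of radius $\gamma r/2$ about $\ow$, then $p=Pw'-Pw$ satisfies
\[
 \ip p{w'-w}\ge\ip{Ap}p.
\]
\end{Lemma}
\begin{proof}
Put $W_t=P+t(I-P)$ for $t>0$. By \eqref{firm}, $P\circ W_t=P$ and $W_{1/\gamma}$ is the inverse of $W_\gamma$. The map $W_\gamma$ is nonexpansive, and $W_{1/\gamma}$ has Lipschitz constant at most $2/\gamma$. Let $O$ be the open ball of radius $\gamma r/2$ about $W_\gamma\ow$. It contains $W_\gamma w$ and $W_\gamma w'$, and $W_{1/\gamma}$ maps it into the open ball of radius $r$ about $\ow$.

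Suppose that $\widetilde M=P'(x)$ exists at some $x\in O$. The operator $D=\widetilde M+\gamma^{-1}(I-\widetilde M)$ satisfies $D\ge I$, so it is invertible. Since $W_{1/\gamma}(x+th)=W_{1/\gamma}x+tDh+o(t)$, we have
\[
 P(W_{1/\gamma}x+tDh)=P(x+th)+o(t)=Px+t\widetilde Mh+o(t).
\]
Thus $P$ is differentiable at $W_{1/\gamma}x$ with derivative $\widetilde MD^{-1}$. The hypothesis, applied to the vector $Dh$, gives $\ip{\widetilde Mh}{Dh}\ge\ip{A\widetilde Mh}{\widetilde Mh}$. As $\gamma D=I-(1-\gamma)\widetilde M$, this says that $\widetilde Mh$ belongs to
\[
 \Sigma_h=\big\{p\in X:\ \ip ph\ge\ip{A_\gamma p}p\big\},\qquad A_\gamma=(1-\gamma)I+\gamma A.
\]

Since $A_\gamma=\gamma(\|A\|I+A)\ge0$, the set $\Sigma_h$ is closed and convex. By \eqref{mean} and density, $P(x+h)-Px\in\Sigma_h$ whenever $x,x+h\in O$. Take $x=W_\gamma w$ and
\[
 h=W_\gamma w'-W_\gamma w=(1-\gamma)p+\gamma(w'-w).
\]
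Then $p\in\Sigma_h$, which is the asserted inequality.
\end{proof}

\begin{Theorem}\label{secant}
Let $w_n\to\ow$, $w_n'\to\ow$, $e_n\to\be$ and $t_n>0$. If
\[
 v_n:=t_n^{-1}(P_{e_n}w_n'-P_{e_n}w_n)\wto v,
\]
then
\[
 \sigma(v)\le\liminf_{n\to\infty}\,t_n^{-1}\ip{v_n}{w_n'-w_n}.
\]
\end{Theorem}
\begin{proof}
The right-hand side is nonnegative, so we may assume $v\ne0$. Fix $0<c<\sigma(v)$ and a sequence $(b_i)$ dense in $\{v\}^\perp$. Consider the quadratic forms of finite rank
\[
 a_j(p)=c\,\frac{\ip pv^2}{\|v\|_X^4}-j\sum_{i\le j}\ip p{b_i}^2,\qquad j=1,2,\dots
\]
We claim that, for some $j$, the inequality $\ip{Mh}h\ge a_j(Mh)$ holds for all $h$ and all derivatives $M=P_e'(w)$ with $\|w-\ow\|_X<1/j$ and $d(e,\be)<1/j$.

If not, then for each $j$ there are such a derivative $M_j$ and a vector $p_j=M_jh_j$ with
\[
 \|p_j\|_X^2\le\ip{M_jh_j}{h_j}=q_{M_j}(p_j)<a_j(p_j).
\]
This forces $\ip{p_j}v\ne0$, and we scale $h_j$ so that $\ip{p_j}v=\|v\|_X^2$. Then $\|p_j\|_X^2\le q_{M_j}(p_j)<c$, and $\ip{p_j}{b_i}^2<c/j$ for $i\le j$. Hence $p_j\wto v$. A subsequence of $(M_j)$ converges to an element of $\mM$, and \eqref{lsc} gives $\sigma(v)\le c$. This contradiction proves the claim.

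Fix such a $j$ and apply Lemma~\ref{integrate} to $P_{e_n}$ and the operator of $a_j$. The radius in that lemma does not depend on $n$. So for all large $n$,
\[
 t_n^{-1}\ip{v_n}{w_n'-w_n}\ge a_j(v_n).
\]
Since $a_j$ has finite rank, $a_j(v_n)\to a_j(v)=c$. Letting $c\uparrow\sigma(v)$ completes the proof.
\end{proof}

\section{Full stability of variational Nash equilibria}

We return to the game. A map $\vartheta$ is a \emph{single-valued localization} of $\mS$ if there is a neighborhood $\mathcal V$ of $\ou$ such that $\mS(u^*,e)\cap\mathcal V=\{\vartheta(u^*,e)\}$ for all $(u^*,e)$ near $(\ou^*,\be)$.

\begin{Definition}\label{defFS}
Let $\theta\in(0,1]$. The equilibrium $\ou$ is \emph{fully stable of order $\theta$} if $\mS$ has a single-valued localization $\vartheta$ and there are $\kappa,\ell>0$ such that
\begin{equation}\label{FS}
 \big\|(\tilde u^*-u^*)-2\kappa\big(\vartheta(\tilde u^*,\tilde e)-\vartheta(u^*,e)\big)\big\|
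 \le\|\tilde u^*-u^*\|+\ell\,d(\tilde e,e)^\theta
\end{equation}
for all $(u^*,e)$ and $(\tilde u^*,\tilde e)$ near $(\ou^*,\be)$. The orders $1$ and $1/2$ give the \emph{Lipschitzian} and the \emph{H\"olderian} full stability of \cite{MN16,QW}.
\end{Definition}

Up to the value of $\ell$, inequality \eqref{FS} is equivalent to the pair of estimates
\begin{gather}
 \sum_{k=1}^m(\tilde u_k^*-u_k^*,\tilde u_k-u_k)\ge\kappa\|\tilde u-u\|^2,
 \qquad u=\vartheta(u^*,e),\quad\tilde u=\vartheta(\tilde u^*,e),\label{mono}\\
 \|\vartheta(u^*,\tilde e)-\vartheta(u^*,e)\|\le\ell\,d(\tilde e,e)^\theta.\label{hold}
\end{gather}
Indeed, \eqref{mono} is the square of \eqref{FS} with $\tilde e=e$, and \eqref{hold} is the case $\tilde u^*=u^*$. The converse follows from the triangle inequality.

Estimate \eqref{mono} can be destroyed by multiplying one player's objective by a positive constant, although this does not change the equilibria. The following weaker property is invariant under such rescaling.

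\begin{Definition}
The equilibrium $\ou$ is \emph{playerwise fully stable of order $\theta$} if $\mS$ has a single-valued localization that satisfies, for some $\kappa,\ell>0$, estimate \eqref{hold} and estimate \eqref{mono} with $\max_k$ in place of $\sum_k$.
\end{Definition}

\subsection{General case for $U(e)$}

We apply Section~3 to $X=H_k$ with the equivalent inner product $\ip{u_k}{v_k}=(\zeta_ku_k,v_k)$. Let $P^k_{e_k}$ be the projection onto $U^k(e_k)$ in this inner product, and put $P_ew=(P^k_{e_k}w_k)_k$. Then
\begin{equation}\label{normal}
 u\in\mS(u^*,e)\quad\Longleftrightarrow\quad u=P_ew\ \text{ and }\ u^*=\zeta w+\Phi(u,e)\ \text{ for some }w\in H.
\end{equation}
The reference equilibrium corresponds to $\ow=\ou+\zeta^{-1}\hu^*$. We denote by $\mM_k$ and $\sigma_k$ the objects of Definition~\ref{defsigma} for the family $U^k(\cdot)$ at $(\ow_k,\be_k)$.

Assumption (A4) does not restrict how the sets move with $e$. The restriction that turns out to be necessary is the following.

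\medskip
\textbf{(P$_\theta$)} There is $\ell>0$ such that $\|P_{\tilde e}w-P_ew\|\le\ell\,d(\tilde e,e)^\theta$ for all $w$ near $\ow$ and all $e,\tilde e$ near $\be$.

\begin{Theorem}\label{main}
Assume {\rm(A1)--(A4)}, and let $\ou\in\mS(\ou^*,\be)$ and $\theta\in(0,1]$.
\begin{itemize}
\item[\rm(i)] The equilibrium $\ou$ is fully stable of order $\theta$ if and only if {\rm(P$_\theta$)} holds and
\begin{equation}\label{SUM}
 \sum_{k=1}^m\big(\sigma_k(v_k)+\mQ_k(v)\big)>0\qquad\text{for all }v\in H\setminus\{0\}.
\end{equation}
\item[\rm(ii)] It is playerwise fully stable of order $\theta$ if and only if {\rm(P$_\theta$)} holds and
\begin{equation}\label{MAX}
 \max_{1\le k\le m}\big(\sigma_k(v_k)+\mQ_k(v)\big)>0\qquad\text{for all }v\in H\setminus\{0\}.
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
We prove both parts together. Let $\Theta[a_k]$ stand for $\sum_ka_k$ in (i) and for $\max_ka_k$ in (ii). In both cases $\Theta$ is continuous, positively homogeneous and nondecreasing in each entry, and $\Theta[(p_k,v_k)]\le\|p\|\,\|v\|$ for $p,v\in H$. Below, $C$ denotes constants that do not depend on the points considered.

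\smallskip
\emph{Necessity of {\rm(P$_\theta$)}.} Let $\vartheta$ be the localization. As $e\to\be$, we have $u_e:=\vartheta(\ou^*,e)\to\ou$, and $u_e=P_ew_e$ with $w_e=\zeta^{-1}(\ou^*-\Phi(u_e,e))\to\ow$. The projections are uniformly Lipschitz, so $P_ew\to\ou$ as $(w,e)\to(\ow,\be)$. By \eqref{normal},
\begin{equation}\label{chart}
 P_ew=\vartheta\big(\zeta w+\Phi(P_ew,e),e\big)\qquad\text{for }(w,e)\text{ near }(\ow,\be).
\end{equation}
For such $(w,e)$ and for $\tilde e$ near $\be$, put $u=P_ew$, $u^*=\zeta w+\Phi(u,e)$ and $\tilde u=\vartheta(u^*,\tilde e)$. Then $\tilde u=P_{\tilde e}\tilde w$, where $\zeta(\tilde w-w)=\Phi(u,e)-\Phi(\tilde u,\tilde e)$. By \eqref{hold} and Lemma~\ref{Phi},
\[
 \|P_{\tilde e}w-P_ew\|\le C\|w-\tilde w\|+\|\tilde u-u\|\le C\,d(\tilde e,e)^\theta.
\]

\emph{Necessity of the second-order condition.} Let $v\ne0$. We may assume that every $\sigma_k(v_k)$ is finite. Apply Lemma~\ref{recovery} to each player separately, keeping $e_Y=\be_Y$. This gives $(w_n,e_n)\to(\ow,\be)$ and $h_n\in H$ such that
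\[
 p_n:=P_{e_n}'(w_n)h_n\wto v,\qquad(\zeta_kh_{n,k},p_{n,k})\to\sigma_k(v_k).
\]
Fix a large $n$. Insert \eqref{chart} at the points $w_n$ and $w_n+th_n$ into \eqref{mono} or its playerwise version. Dividing by $t^2$ and letting $t\downarrow0$, we obtain
\[
 \Theta\big[(\zeta_kh_{n,k},p_{n,k})+\big((\Phi_u'(P_{e_n}w_n,e_n)p_n)_k,p_{n,k}\big)\big]\ge\kappa\|p_n\|^2.
\]
By Lemma~\ref{Phi}, $\Phi_u'(P_{e_n}w_n,e_n)p_n\to Kv$ strongly. Letting $n\to\infty$ gives
\[
 \Theta[\sigma_k(v_k)+\mQ_k(v)]\ge\kappa\|v\|^2>0.
\]

\emph{Sufficiency, step 1: a local estimate.} By (P$_\theta$), $P_ew\to\ou$ as $(w,e)\to(\ow,\be)$. We claim that there are $\kappa,r>0$ such that
\begin{equation}\label{key}
 \Theta\big[\big(\zeta_k(w_k'-w_k)+\Phi_k(u',e)-\Phi_k(u,e),\,u_k'-u_k\big)\big]\ge\kappa\|u'-u\|^2
\end{equation}
whenever $u=P_ew$, $u'=P_ew'$, and $\|w-\ow\|$, $\|w'-\ow\|$, $d(e,\be)$ are at most $r$.

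Otherwise there are $w_n,w_n',e_n$ that violate \eqref{key} with $\kappa=r=1/n$. Then $t_n=\|u_n'-u_n\|>0$, and along a subsequence $v_n=(u_n'-u_n)/t_n\wto v$. Lemma~\ref{Phi} gives $(\Phi(u_n',e_n)-\Phi(u_n,e_n))/t_n\to Kv$ strongly. By \eqref{firm},
\[
 a_{n,k}:=t_n^{-1}\big(\zeta_k(w_{n,k}'-w_{n,k}),v_{n,k}\big)\ge\zeta_0\|v_{n,k}\|^2.
\]
The violation of \eqref{key} reads $\Theta[a_{n,k}+\mQ_k(v)+o(1)]<1/n$. So the $a_{n,k}$ are bounded, and we may assume $a_{n,k}\to a_k\ge0$. The limits satisfy
\[
 \sum_ka_k\ge\zeta_0,\qquad\Theta[a_k+\mQ_k(v)]\le0.
\]
These two inequalities exclude $v=0$. But Theorem~\ref{secant} gives $a_k\ge\sigma_k(v_k)$, which contradicts \eqref{SUM} or \eqref{MAX}, respectively. This proves \eqref{key}. We decrease $r$ so that (P$_\theta$) and the Lipschitz estimate for $\Phi$ apply to all points occurring in \eqref{key}.

\smallskip
\emph{Step 2: existence.} Let $(u^*,e)$ be near $(\ou^*,\be)$ and put $\Psi(w)=\zeta^{-1}(u^*-\Phi(P_ew,e))$. By Lemma~\ref{Phi} and (A4), $\Psi$ is continuous and has relatively compact range. Compose $\Psi$ with the radial retraction onto the closed ball of radius $r$ about $\ow$. Schauder's theorem gives a point $w$ of this ball and $t\in(0,1]$ with
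\[
 w-\ow=t(\Psi(w)-\ow),\qquad t=1\ \text{ if }\|w-\ow\|<r.
\]
Put $u=P_ew$, $u^0=P_e\ow$ and $b=\Psi(\ow)-\ow$. Note that $b\to0$ as $(u^*,e)\to(\ou^*,\be)$. The fixed point equation becomes
\begin{equation}\label{homotopy}
 t^{-1}\zeta(w-\ow)+\Phi(u,e)-\Phi(u^0,e)=\zeta b.
\end{equation}
Since $t^{-1}\ge1$ and $(\zeta_k(w_k-\ow_k),u_k-u_k^0)\ge0$ for each $k$, estimate \eqref{key} gives
\[
 \kappa\|u-u^0\|^2\le\Theta[(\zeta_kb_k,u_k-u_k^0)]\le\|\zeta b\|\,\|u-u^0\|.
\]
Now \eqref{homotopy} yields $\|w-\ow\|\le C\|b\|$. For parameters close enough to $(\ou^*,\be)$ we conclude that $t=1$, so $u\in\mS(u^*,e)$ by \eqref{normal}. Moreover, $u\to\ou$ as $(u^*,e)\to(\ou^*,\be)$.

\smallskip
\emph{Step 3: uniqueness and dependence on the parameters.} If $u\in\mS(u^*,e)$ and $(u,u^*,e)$ is close to $(\ou,\ou^*,\be)$, then the point $w$ in \eqref{normal} satisfies $\|w-\ow\|\le r$. Thus \eqref{key} gives local uniqueness. Together with step~2, it gives a single-valued localization $\vartheta$ that satisfies \eqref{mono} or its playerwise version.

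Finally, let $u=\vartheta(u^*,e)=P_ew$ with $w$ as in \eqref{normal}, and put $u'=P_{\tilde e}w$. Then $u'$ solves \eqref{PVI} for the parameter $\tilde e$ and the tilt $u^*+\Phi(u',\tilde e)-\Phi(u,e)$. By \eqref{key} and (P$_\theta$),
\[
 \|\vartheta(u^*,\tilde e)-u\|\le\kappa^{-1}\|\Phi(u',\tilde e)-\Phi(u,e)\|+\|u'-u\|\le C\,d(\tilde e,e)^\theta.
\]
This is \eqref{hold}.
\end{proof}

Condition (P$_\theta$) is automatic in the usual situations, and \eqref{SUM} can be written as a family of linear eigenvalue tests.

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{main}, the following hold.
\begin{itemize}
\item[\rm(i)] If the sets $U^k$ do not depend on $e$, then Lipschitzian and H\"olderian full stability are both equivalent to \eqref{SUM}.
\item[\rm(ii)] If the maps $e_k\mapsto U^k(e_k)$ are Lipschitz near $\be_k$ in the Hausdorff metric, then H\"olderian full stability is equivalent to \eqref{SUM}.
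\item[\rm(iii)] Put $K_s=\frac12\zeta^{-1}(K+K^*)$, where $K^*$ is the $L^2$ adjoint. Then \eqref{SUM} holds if and only if, for every $M=\operatorname{diag}(M_1,\dots,M_m)$ with $M_k\in\mM_k$, the compact operator $MK_s$ has no eigenvalue in $(-\infty,-1]$.
\end{itemize}
\end{Corollary}
\begin{proof}
In (i), condition (P$_\theta$) is trivial. For (ii), let $u$ and $\tilde u$ be the projections of $w$ onto two closed convex sets at Hausdorff distance $\delta$ in $X$. Adding the two variational inequalities gives the classical bound
\[
 \|\tilde u-u\|_X^2\le\big(\|w-u\|_X+\|w-\tilde u\|_X\big)\delta,
\]
which implies (P$_{1/2}$).

For (iii), equip $H$ with the weighted inner product. Then $K_s$ is self-adjoint and $\ip{K_sv}v=\sum_k\mQ_k(v)$. Each $\sigma_k$ is an attained minimum, so \eqref{SUM} says that $q_M(v)+\ip{K_sv}v>0$ for all such $M$ and all $v\ne0$. Writing $v=M^{1/2}\xi$, we see that this is the positive definiteness of $I+M^{1/2}K_sM^{1/2}$. The compact self-adjoint operator $M^{1/2}K_sM^{1/2}$ has the same nonzero eigenvalues as $MK_s$, and the assertion follows.
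\end{proof}

We next extend \cite[Theorem~4.13]{QW} from boxes to all convex sets, under the weaker of the two stability properties.

\begin{Theorem}\label{Nash}
If $\ou$ is playerwise fully stable of some order, and in particular if it is fully stable, then it is a local Nash equilibrium. More precisely, there are $c,r>0$ such that
\[
 J_k(u_k,\ou_{-k},\be)-(\ou_k^*,u_k)\ge J_k(\ou,\be)-(\ou_k^*,\ou_k)+\frac c2\|u_k-\ou_k\|^2
\]
for all $k$ and all $u_k\in U^k(\be_k)$ with $\|u_k-\ou_k\|\le r$.
\end{Theorem}
\begin{proof}
Fix $k$ and $0<c<\min\{\kappa,\zeta_0\}$. The functional
\[
 u_k\mapsto J_k(u_k,\ou_{-k},\be)-(\ou_k^*,u_k)-\tfrac c2\|u_k-\ou_k\|^2
\]
is weakly sequentially lower semicontinuous. It therefore has a minimizer $u_k$ on the intersection of $U^k(\be_k)$ with the closed ball of radius $r$ about $\ou_k$. Put $u=(u_k,\ou_{-k})$ and $p=u_k-\ou_k$. We show that $p=0$ if $r$ is small.

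By the sum rule for normal cones, there is $\tau\ge0$ with
\[
 u_k^*:=\ou_k^*+(c-\tau)p\in F_k(u,\be)+N(u_k;U^k(\be_k)).
\]
Suppose $p\ne0$. Monotonicity of the normal cone and Lipschitz continuity of $F$ give $c-\tau\ge-C$, with $C$ independent of small $r$. Put $u_j^*=F_j(u,\be)+\hu_j^*$ for $j\ne k$. Then $u\in\mS(u^*,\be)$ and $\|u^*-\ou^*\|=O(r)$. So $u=\vartheta(u^*,\be)$ for small $r$. The playerwise estimate now gives $\max\{0,c-\tau\}\|p\|^2\ge\kappa\|p\|^2$, which contradicts $c<\kappa$.
\end{proof}

\subsection{Case for polyhedric $U(e)$}

To compare \eqref{SUM} with the earlier conditions, we use the notation of Section~3. Let $\mC_w$ and $\mC_s$ be the sets of weak and of strong limits, respectively, of sequences $v_n\in\mC(w_n,e_n)$ with $(w_n,e_n)\to(\ow,\be)$. Here $\mC(w,e)$ is the critical cone of $U(e)$ at $w$.

\begin{Proposition}\label{cones}
One has $\sigma=\infty$ outside $\mC_w$. If the sets $U(e)$ are polyhedric, then $\mM$ consists of the weak operator limits of orthogonal projections onto those cones $\mC(w_n,e_n)$ that are subspaces, where $(w_n,e_n)\to(\ow,\be)$. In that case $\sigma=\|\cdot\|_X^2$ on $\mC_s$.
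\end{Proposition}
\begin{proof}
The first assertion follows from Lemma~\ref{recovery}, because derivatives of a projection take their values in the critical cone. The second follows from Theorem~\ref{Haraux}, because the projection onto a closed convex cone is linear exactly when the cone is a subspace.

For the third, let $v_n\in\mC(w_n,e_n)$ converge strongly to $v$. By Theorem~\ref{Haraux} there are $t_n\downarrow0$ with $(P_{e_n}(w_n+t_nv_n)-P_{e_n}w_n)/t_n\to v$. Theorem~\ref{secant} then gives $\sigma(v)\le\|v\|_X^2$, and the reverse inequality always holds.
\end{proof}

Under (P$_\theta$), the products over the players of the cones $\mC_w$ and $\mC_s$ are the two cones of \cite[Theorem~4.6]{QW}. The form tested on them there is
\[
 (F_u'(\ou,\be)v,v)=(\zeta v,v)+\sum_k\mQ_k(v).
\]
So both implications of that theorem follow from Theorem~\ref{main} and Proposition~\ref{cones}.

Polyhedric sets produce no curvature term in ordinary second-order optimality conditions. One might therefore expect $\sigma(v)$ to be either $\|v\|_X^2$ or $\infty$ for such sets. The next theorem shows that this is false, even for a fixed set.

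\begin{Theorem}\label{universal}
Let $Y\subset X$ be a closed subspace with orthonormal basis $g_0,g_1,g_2,\dots$ and orthogonal projection $\Pi_Y$. Let $D_2,D_4,D_6,\dots$ be finite-dimensional subspaces of $Y^\perp$ whose orthogonal projections satisfy $\Pi_{D_n}\wto M_0$. Then there is a compact convex polyhedric set $U$ with the following properties at $\ow=-g_0$.
\begin{itemize}
\item[\rm(i)] $P\ow=0$, and $D_n=\mC(w_n)$ for even $n$, where $w_n\to\ow$.
\item[\rm(ii)] If $w_j\to\ow$, then there are even $n_j\to\infty$ with $\mC(w_j)\subset Y\oplus D_{n_j}$ for large $j$.
\item[\rm(iii)] $\sigma(v)\ge\|\Pi_Yv\|_X^2+q_{M_0}(v-\Pi_Yv)$ for all $v$, and $\sigma=q_{M_0}$ on $Y^\perp$.
\end{itemize}
If $Y^\perp$ is infinite-dimensional, then every $M_0\in\mB$ that vanishes on $Y$ arises in this way.
\end{Theorem}
\begin{proof}
Put $s_n=2^{-n}$, $g=\sum_{n\ge1}g_n/n$, and $D_n=\{0\}$ for odd $n$. Let $\Delta_n$ consist of $0$, the vectors of an orthonormal basis of $D_n$, and their negatives. Define
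\[
 Z_n=s_ng+s_n^2g_0+s_n^3\Delta_n,\qquad Z=\bigcup_{n\ge1}\big(Z_n\cup\{\pm s_n^3g_n\}\big).
\]
The set $Z$ can be arranged as a sequence tending to $0$. Its closed convex hull $U$ is therefore compact and consists of the sums $\sum_{z\in Z}\mu_zz$ with $\mu_z\ge0$ and $\sum\mu_z\le1$. Since $\ip{g_0}z\ge0$ on $Z$, we have $P\ow=0$.

\smallskip
\emph{Polyhedricity.} Let $w\in X$, $u=Pw$ and $\lambda=w-u$. Put
\[
 c=\ip\lambda u=\sup_{z\in Z}\ip\lambda z\ge0,\qquad Z_\lambda=\{z\in Z:\ip\lambda z=c\}.
\]
Let $\mathcal R$ be the closed convex cone generated by $Z_\lambda-u$. It lies in the closure of $\R_+(U-u)\cap\{\lambda\}^\perp$, so it suffices to prove
\begin{equation}\label{CR}
 \mC(w)=\mathcal R.
\end{equation}
Let $\lambda'$ lie in the polar cone of $\mathcal R$. We show that, for large $t$,
\begin{equation}\label{large}
 \ip{\lambda'}{z-u}\le t\big(c-\ip\lambda z\big)\qquad\text{for all }z\in Z.
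\end{equation}
Then $\lambda'+t\lambda$ is normal to $U$ at $u$, so $\lambda'$ is nonpositive on $\mC(w)$. The bipolar theorem then gives \eqref{CR}.

Inequality \eqref{large} holds on $Z_\lambda$, and it holds at any other single point once $t$ is large. We may therefore disregard finitely many points of $Z$. If $c>0$, then $c-\ip\lambda z\ge c/2$ for all but finitely many $z$, and \eqref{large} follows.

Now let $c=0$. Then $\lambda\perp g_n$ for $n\ge1$, so the points $\pm s_n^3g_n$ lie in $Z_\lambda$. Hence $\ip{\lambda'}u\ge s_n^3|\ip{\lambda'}{g_n}|$ for $n\ge1$. If $\ip{\lambda'}u>0$, the left side of \eqref{large} is negative for all but finitely many $z$, and we are done. Otherwise $\ip{\lambda'}u=0$, and both $\lambda$ and $\lambda'$ are orthogonal to $g$. Put $b=-\ip\lambda{g_0}$, which is nonnegative because $c=0$. If $b=0$, the symmetry of $\Delta_n$ gives $Z_\lambda=Z$. If $b>0$, then on $Z_n$ the left side of \eqref{large} is $O(s_n^2)$, while the right side is at least $tbs_n^2/2$ for large $n$. Thus \eqref{large} holds in every case.

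\smallskip
\emph{Proof of {\rm(i)}.} Put $u_n=s_ng+s_n^2g_0$ and $\lambda_n=-g_0+2ns_ng_n$. On $Z_j$, the functional $\lambda_n$ has the value $s_n^2-(s_j-s_n)^2$. On the points $\pm s_j^3g_j$ it is at most $2ns_n^4<s_n^2$. Hence $\lambda_n$ is normal to $U$ at $u_n$, and $Z_{\lambda_n}=Z_n$. By \eqref{CR}, $\mC(u_n+\lambda_n)=D_n$. Clearly $u_n+\lambda_n\to\ow$.

\smallskip
\emph{Proof of {\rm(ii)}.} Let $\|w-\ow\|_X<1/5$, so that $\lambda=w-Pw$ satisfies $\|\lambda+g_0\|_X<1/5$. The maximum of $\lambda$ on $Z_n$ has the form
\[
 \rho_n=as_n-bs_n^2+\varepsilon_ns_n^3,\qquad b>4/5,\quad0\le\varepsilon_n<1/5,
\]
where $a$ and $b$ do not depend on $n$. We have $|s_i-s_j|\ge s_i/2$ for $i\ne j$. So the second divided difference of the values $\rho_n$ at any three nodes $s_n$ is at most $-b+\frac45\sum_ns_n<0$. If $Z_\lambda$ met $Z_n$ and $Z_{n'}$ with $n'\ge n+2$, the divided difference at $s_n,s_{n+1},s_{n'}$ would be nonnegative. Hence $Z_\lambda$ meets at most one $Z_n$ with even $n$, and $Z_\lambda\subset Y\oplus D_n$ for that $n$. If it meets none, the inclusion holds for every even $n$.

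In a representation $u=\sum\mu_zz$, the identity $\ip\lambda u=c$ forces $\mu_z=0$ outside $Z_\lambda$. Thus $u\in Y\oplus D_n$, and \eqref{CR} gives $\mC(w)\subset Y\oplus D_n$. For fixed $n$ we have $\rho_n\to-s_n^2<0$ as $w\to\ow$, so $Z_n$ is eventually disjoint from $Z_\lambda$. This proves (ii).

\smallskip
\emph{Proof of {\rm(iii)}.} By (i), (ii) and Proposition~\ref{cones}, we have $M_0\in\mM$ and $M\le\Pi_Y+M_0$ for every $M\in\mM$. Hence $q_{\Pi_Y+M_0}\le\sigma\le q_{M_0}$, which gives (iii).

\smallskip
The last assertion follows from Halmos' dilation \cite{Hal}. Take increasing finite-dimensional subspaces $X_n$ with dense union in $Y^\perp$. Let $A_n$ be the compression of $M_0$ to $X_n$, and let $\iota_n:X_n\to Y^\perp\cap X_n^\perp$ be a linear isometry. The map $A_n^{1/2}+\iota_n(I-A_n)^{1/2}$ is an isometry on $X_n$; let $D_{2n}$ be its range. The compression of $\Pi_{D_{2n}}$ to $X_n$ is $A_n$, so $\Pi_{D_{2n}}\wto M_0$.
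\end{proof}

\begin{Example}\label{gap}
Take $m=\nu_1=1$, $\Omega=(0,\pi)$, $\mA y=-y''$, $f=0$, $B_1=\zeta_1=1$ and $L_1(x,y)=-cy^2/2$ with $c>0$. With the orthonormal basis $\phi_j=\sqrt{2/\pi}\,\sin jx$ we have
\[
 \mQ_1(v)=-c\sum_{j\ge1}j^{-4}(v,\phi_j)^2.
\]
Let $U$ be the set of Theorem~\ref{universal} for $g_n=\phi_{2n+2}$ and $D_n=\R(\phi_1+\phi_{n+1})$, $n$ even. Then $M_0v=\frac12(v,\phi_1)\phi_1$. For $\be=0$ and $\ou^*=-g_0$, the control $\ou=0$ is a variational equilibrium, and $\ow=-g_0$.

By Theorem~\ref{universal}(iii), $\sigma_1(v)$ can be finite only if $v=a\phi_1+p$ with $p\in Y$. For such $v$,
\[
 \sigma_1(v)+\mQ_1(v)\ge(2-c)a^2+(1-c/16)\|p\|^2,
\]
with equality when $p=0$. So $\ou$ is fully stable exactly when $c<2$.

On the other hand, Theorem~\ref{universal}(i) gives $\phi_1\in\mC_w$. The sufficient condition of \cite[Theorem~4.6]{QW} therefore fails for $c\ge1$. By Theorem~\ref{universal}(ii), an element of $\mC_s$ is a strong limit of vectors $p_j+a_j(\phi_1+\phi_{n_j+1})$ with $p_j\in Y$ and even $n_j\to\infty$. This forces $a_j\to0$, so $\mC_s\subset Y$. The necessary condition of \cite[Theorem~4.6]{QW} therefore holds for all $c<16$. Neither condition characterizes full stability.
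\end{Example}

\subsection{Case for $U(e)$ of pointwise or rearrangement type}

We now compute the limiting curvature for two classes of fixed sets. In Theorems~\ref{pointwise} and~\ref{rearr} we consider one player and drop the index $k$.

Let $C:\Omega\rightrightarrows\R^\nu$ be measurable with nonempty closed convex values, and suppose that $x\mapsto\sup\{|a|:a\in C(x)\}$ is square integrable. Put
\begin{equation}\label{Upoint}
 U=\{u\in L^2(\Omega;\R^\nu):u(x)\in C(x)\text{ a.e.}\}.
\end{equation}
Let $\pi_x$ be the Euclidean projection onto $C(x)$. Let $\partial_B(x)$ be the set of limits of Jacobians $\nabla\pi_x(a)$ as $a\to\ow(x)$. Its convex hull $\partial(x)$ is Clarke's generalized Jacobian of $\pi_x$ at $\ow(x)$. For a matrix $A\in\partial(x)$ we define $q_A$ as in Section~3, with $X=\R^\nu$.

\begin{Theorem}\label{pointwise}
For the set \eqref{Upoint}, $\mM$ consists of the operators of multiplication by measurable selections of $\partial(\cdot)$. Moreover,
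\begin{equation}\label{sigmapoint}
 \sigma(v)=\int_\Omega\zeta(x)\min_{A\in\partial(x)}q_A(v(x))\,dx.
\end{equation}
\end{Theorem}
\begin{proof}
We have $(Pw)(x)=\pi_x(w(x))$. The set of pairs $(x,a)$ at which $\nabla\pi_x(a)$ exists is product measurable, and so is the Jacobian on this set. The measurable projection and selection theorems \cite[Theorems~III.22 and~III.23]{CV} therefore show that $\partial_B$ and $\partial$ are measurable, and they justify the selections below. Let $\Gamma_r(x)$ be the closed convex hull of the Jacobians $\nabla\pi_x(a)$ with $|a-\ow(x)|<r$. By compactness, $\bigcap_{r>0}\Gamma_r(x)=\partial(x)$.

Suppose that $P'(w)$ exists. Define a matrix function $A$ by $A(\cdot)a=P'(w)a$ for constant functions $a$. A diagonal argument gives $t_j\downarrow0$ such that, for almost every $x$,
\[
 t_j^{-1}\big(\pi_x(w(x)+t_ja)-\pi_x(w(x))\big)\to A(x)a
\]
for all rational $a$. These maps are nonexpansive in $a$, so the convergence is locally uniform in $a\in\R^\nu$. It follows that $P'(w)$ is multiplication by $A$. By the divergence theorem, $A(x)$ is the limit of the means of $\nabla\pi_x$ over the balls of radius $t_j$ about $w(x)$. Hence $A(x)\in\Gamma_r(x)$ whenever $|w(x)-\ow(x)|<r$.

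Now let $w_n\to\ow$ and $P'(w_n)\wto M$. We may assume that $w_n\to\ow$ almost everywhere. The corresponding matrix functions $A_n$ converge weakly$^*$ in $L^\infty$ to some $A$, and $M$ is multiplication by $A$. By Mazur's lemma, convex combinations of the tails of $(A_n)$ converge to $A$ almost everywhere. Thus $A(x)\in\bigcap_r\Gamma_r(x)=\partial(x)$ almost everywhere.

Conversely, let $A$ be a measurable selection of $\partial_B$. Select measurable $w_n$ with $|w_n-\ow|<1/n$ such that $\nabla\pi_x(w_n(x))$ exists and lies within $1/n$ of $A(x)$. By dominated convergence, $P'(w_n)$ exists and is multiplication by $\nabla\pi_x(w_n(x))$. So $A\in\mM$. By Carath\'eodory's theorem, a measurable selection of $\partial$ is a finite convex combination $\sum_i\mu_iA_i$ of selections of $\partial_B$ with measurable weights. By Lyapunov's convexity theorem, $(\mu_i)_i$ is a weak$^*$ limit of indicator functions of partitions of $\Omega$. Thus $\sum_i\mu_iA_i$ is a weak$^*$ limit of selections of $\partial_B$, and it belongs to the closed set $\mM$.

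If $M$ is multiplication by $A$, interchanging supremum and integral \cite[Theorem~14.60]{RW} gives $q_M(v)=\int_\Omega\zeta\,q_{A(x)}(v(x))\,dx$. A measurable choice of minimizing matrices \cite[Theorem~14.37]{RW} now yields \eqref{sigmapoint}.
\end{proof}

\begin{Example}\label{ballbox}
(a) Let $C(x)$ be the Euclidean ball of radius $\rho>0$ about $0$. Where $\hu^*(x)=0$, the set $\partial(x)$ contains the identity. Elsewhere it consists of $\rho/|\ow(x)|$ times the projection onto $\{\hu^*(x)\}^\perp$, and $\zeta|\ow|=\zeta\rho+|\hu^*|$. Hence
\[
 \sigma(v)=\int_\Omega\big(\zeta+|\hu^*|/\rho\big)|v|^2dx\quad\text{if }v\cdot\hu^*=0\text{ a.e.},
\]
and $\sigma(v)=\infty$ otherwise.

(b) Consider the moving boxes $U(e)=\{u:\alpha+e_\alpha\le u\le\beta+e_\beta\}$ of \cite{QW}, with bounds and perturbations in $L^\infty(\Omega)$ and $\alpha+\be_\alpha<\beta+\be_\beta$ almost everywhere. Truncation is Lipschitz in the bounds, so (P$_1$) holds. Put $V=\{v:v\hu^*=0\text{ a.e.}\}$. The pointwise product of a critical direction and its normal vector vanishes. This passes to the limit and gives $\mC_w\subset V$. Freezing $e=\be$ can only increase $\sigma$, and $1\in\partial(x)$ wherever $\hu^*(x)=0$. So Proposition~\ref{cones} and \eqref{sigmapoint} give
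\begin{equation}\label{flat}
 \sigma(v)=(\zeta v,v)\ \text{ for }v\in V,\qquad\sigma(v)=\infty\ \text{ for }v\notin V.
\end{equation}
\end{Example}

The second class is nonlocal. Let $\nu=1$, let $a\in L^2(0,|\Omega|)$ be strictly decreasing, and put $\Lambda(s)=\int_0^sa$. Consider
\begin{equation}\label{Urearr}
 U=\Big\{u\in L^2(\Omega):\int_\Omega u=\Lambda(|\Omega|),\ \ \int_Su\le\Lambda(|S|)\text{ for all measurable }S\subset\Omega\Big\}.
\end{equation}
This is the usual convex relaxation of the requirement that $u$ be a rearrangement of the profile $a$. The set is closed and convex, and it is bounded by the Hardy--Littlewood--P\'olya inequality.

\begin{Theorem}\label{rearr}
For the set \eqref{Urearr}, formula \eqref{flat} holds with
\[
 V=\Big\{v\in L^2(\Omega):\int_{\{\hu^*>t\}}v\,dx=0\ \text{ for all }t\in\R\Big\}.
\]
\end{Theorem}
\begin{proof}
Call a set $S$ \emph{tight} for $u\in U$ if $\int_Su=\Lambda(|S|)$. For $u,u'\in U$, $\lambda\in L^2(\Omega)$ and Lipschitz $\phi:\R\to\R$, Fubini's theorem gives
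\begin{equation}\label{layer}
 (\phi(\lambda),u-u')=\int_\R\phi'(t)\int_{\{\lambda>t\}}(u-u')\,dx\,dt.
\end{equation}
By Ryff's theorem \cite{Ryff}, $\lambda$ is its decreasing rearrangement composed with a measure preserving map $\tau:\Omega\to(0,|\Omega|)$. All sets $\{\lambda>t\}$ are tight for $a\circ\tau\in U$. So \eqref{layer} with $\phi(t)=t$, together with right continuity in $t$, shows that $\lambda\in N(u;U)$ exactly when all sets $\{\lambda>t\}$ are tight for $u$.

In that case, \eqref{layer} also gives $\lambda\pm\phi(\lambda)\in N(u;U)$ for every $1$-Lipschitz $\phi$. Hence every direction in $T(u;U)$ that is $L^2$-orthogonal to $\lambda$ is $L^2$-orthogonal to $\phi(\lambda)$. Passing to the limit, each $v\in\mC_w$ satisfies $(v,\phi(\hu^*))=0$ for all Lipschitz $\phi$. Thus $\mC_w\subset V$, and $\sigma=\infty$ outside $V$ by Proposition~\ref{cones}.

The space $V$ is the kernel of the conditional expectation given $\hu^*$, so bounded functions are dense in it. By lower semicontinuity, it remains to prove $\sigma(v)\le(\zeta v,v)$ for bounded $v\in V$.

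Choose nondecreasing left-continuous functions $\phi_n$, each with finitely many values, such that $\lambda_n=\phi_n(\hu^*)\to\hu^*$ in $L^2(\Omega)$. Each set $\{\lambda_n>t\}$ is empty, is $\Omega$, or has the form $\{\hu^*>t'\}$. Hence $\lambda_n\in N(\ou;U)$. Fix $n$. Let $S_1,S_2,\dots$ be the level sets of $\lambda_n$ of positive measure, in decreasing order of the values. Split $(0,|\Omega|)$ into consecutive intervals $I_i$ of lengths $|S_i|$. By tightness, the mean $\mu_i$ of $\ou$ on $S_i$ equals the mean of $a$ on $I_i$. The function $v$ has mean zero on each $S_i$. Let $\tilde u_n$ be the function that equals $\mu_i$ on $S_i$.

Denote by $\Lambda_i(s)$ the integral of $a$ over the initial part of $I_i$ of length $s$. The function $\Lambda_i(s)-\mu_is$ is strictly concave and vanishes at $0$ and at $|S_i|$. It is therefore at least a positive multiple of $\min\{s,|S_i|-s\}$. So there is $t_n>0$ such that, for $t\in[0,t_n]$, for each $i$, and for each $S\subset S_i$ of measure $s$,
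\[
 \int_S(\tilde u_n+tv)\le\mu_is+t\|v\|_\infty\min\{s,|S_i|-s\}\le\Lambda_i(s).
\]
For a general set $S$ we sum over $i$ and use $\sum_i\Lambda_i(|S\cap S_i|)\le\Lambda(|S|)$. This shows that $\tilde u_n+tv\in U$. The superlevel sets of $\lambda_n$ are tight for this function.

By convexity, $\lambda_n$ is normal to $U$ at both
\[
 u_n=\ou+(\tilde u_n-\ou)/n\qquad\text{and}\qquad u_n'=u_n+t_nv/n.
\]
These points tend to $\ou$ because $U$ is bounded. They are the projections of $w_n=u_n+\zeta^{-1}\lambda_n$ and $w_n'=u_n'+\zeta^{-1}\lambda_n$, which tend to $\ow$. Theorem~\ref{secant}, with step sizes $t_n/n$, gives $\sigma(v)\le(\zeta v,v)$.
\end{proof}

\begin{Theorem}\label{explicit}
Suppose that each player's control set is a moving box as in Example~\ref{ballbox}{\rm(b)}, a fixed set \eqref{Upoint}, or a fixed set \eqref{Urearr}. Then Lipschitzian and H\"olderian full stability of $\ou$ are both equivalent to \eqref{SUM}, with $\sigma_k$ given by \eqref{sigmapoint} or \eqref{flat}. Their playerwise versions are both equivalent to \eqref{MAX}. If only boxes and sets \eqref{Urearr} occur, with associated subspaces $V_k$, then \eqref{SUM} reads
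\[
 (F_u'(\ou,\be)v,v)>0\qquad\text{for all }0\ne v\in V_1\times\dots\times V_m.
\]
\end{Theorem}
\begin{proof}
Conditions (P$_1$) and (P$_{1/2}$) hold for these sets. Combine Theorems~\ref{main}, \ref{pointwise} and~\ref{rearr} with Example~\ref{ballbox}(b).
\end{proof}

When all sets are boxes, the last statement is \cite[Theorem~4.12]{QW}. Even in that case, \eqref{MAX} covers additional equilibria.

\begin{Example}
Take $\Omega$, $\mA$, $f$ and $\phi_1$ as in Example~\ref{gap}. Let $m=2$, $B_k=\zeta_k=1$, $L_1=5y^2/2$ and $L_2=0$, with scalar controls bounded by $\pm1$. Consider $\ou=\ou^*=0$ and $\be=0$. Then
\[
 \sigma_1(v_1)+\mQ_1(v)=\|v_1\|^2+5(z_v,z_{1,v}),\qquad\sigma_2(v_2)+\mQ_2(v)=\|v_2\|^2.
\]
The second expression is positive if $v_2\ne0$. The first is positive if $v_2=0$ and $v_1\ne0$. So \eqref{MAX} holds, and $\ou$ is a locally unique local Nash equilibrium with Lipschitz dependence on $(u^*,e)$. The sum of the two expressions vanishes at $v=(\phi_1,-2\phi_1)$, so the condition of \cite[Theorem~4.12]{QW} fails.
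\end{Example}

\section{Concluding remarks}

We have characterized full stability of variational Nash equilibria, and its playerwise version, for arbitrary bounded closed convex control sets. The geometry of the sets enters the second-order condition only through the functions $\sigma_k$, and Example~\ref{gap} shows that the two limiting critical cones cannot replace them. The proof of Theorem~\ref{main} uses the state equation only through the regularity and compactness stated in Lemma~\ref{Phi}. It therefore applies to any game on separable Hilbert spaces with that structure.

Two questions are not treated here. The first is the explicit computation of $\sigma_k$ for further nonlocal constraints, such as bounds on the gradient or on the total variation of the control. The second is the case in which the weights $\zeta_k$ vanish, where the weighted projections used above are no longer available.

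\end{document}
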